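# Learning the Kernel in RKHM: Polynomial-Time Training of Regular Noncommutative Polynomial Kernels from Random Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial kernels for reproducing kernel Hilbert $C^*$-modules (RKHMs) alternate the input with matrix parameters that need not commute with it. For a single input, their functions are products $a_qxa_{q-1}\cdots xa_0$ of $p\times p$ matrices. We show that such a product can be learned from random examples, with a number of examples and exact arithmetic operations that is polynomial in both the size $p$ and the degree $q$. The input is assumed to be complex Gaussian in a block-diagonal algebra, or circulant with independent Fourier components that have well-behaved densities. The parameters must be polynomially well conditioned, and the inverses of the inner ones must couple every pair of blocks by an inverse-polynomial amount. The latter condition is automatic for full matrix inputs. Labels may carry relative noise of size $1/2$ in the $C^*$-order, and only the bias of this noise remains in the final error. In contrast, for Gaussian circulant inputs, Haar unitary parameters and $q=p$, every fixed kernel needs exponentially many examples.

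## 1 INTRODUCTION

Learning in a reproducing kernel Hilbert space (RKHS; Aronszajn, 1950) or a vector-valued RKHS (vvRKHS; Micchelli & Pontil, 2005) is tractable because, once the kernel is fixed, least squares reduces to a linear system. RKHMs extend these spaces by letting the inner product take values in a $C^*$-algebra (Hashimoto et al., 2021). Hashimoto, Ikeda & Kadri (2023a) proposed to take inputs in one algebra $\mathcal A_1$ and kernel parameters in a larger algebra $\mathcal A_2$. For a single input, their polynomial kernel of degree $q$ yields the functions

$$f(x)=a_q\,x\,a_{q-1}\,x\cdots a_1\,x\,a_0,\qquad x\in\mathcal A_1,\quad a_j\in\mathcal A_2. \tag{1}$$

In their main example, $x$ is an image written as a circulant matrix. Circulant parameters treat each Fourier component separately, whereas general matrices mix the components. They argued that this takes RKHMs beyond RKHSs, vvRKHSs and convolutional neural networks (CNNs), and they tuned kernel parameters by gradient descent.

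Whether a learner can exploit this power is a separate question. With a fixed matrix-valued kernel, ridge regression in the RKHM is vvRKHS ridge regression applied to each column of the labels. To gain on it, one has to learn the parameters, which is a nonconvex problem of depth $q$. Expanding (1) into monomials restores convexity, but takes $\binom{p+q-1}{q}$ features even for circulant inputs. Later work improved the generalization bounds and introduced new kernels (Hashimoto et al., 2023b, 2024a, 2024b). To our knowledge, no efficient algorithm has been proved to find the parameters.

We give such an algorithm. The results are as follows.

- **Training at any degree (Theorem 3.4).** Suppose the labels come from (1), up to relative noise $1/2$. For regular parameters (Definition 3.1) and admissible random inputs (Definition 3.3), $f$ can be learned with polynomially many examples and exact arithmetic operations. The exponent does not depend on $q$. For Gaussian inputs in the full matrix algebra, this covers *every* well-conditioned choice of parameters.
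- **An exponential separation (Proposition 5.1).** For Gaussian circulant inputs, Haar unitary parameters and $q=p$, every fixed kernel needs $e^{\Omega(p)}$ examples. A similar bound holds for training any network with noisy population gradients of the squared loss.
- **The role of regularity (Proposition 5.2).** For circulant inputs, the well-conditioned products that fail our coupling condition include encodings of all arithmetic formulas of logarithmic depth.

The algorithm uses the fact that the labels lie in an algebra: it inverts them and divides off the factors already found. The main difficulty is that each division amplifies all earlier errors. We overcome it with a regression step that makes the error of each factor decay geometrically in its distance from the newest factor.

Section 2 fixes notation, and Section 3 states the main result. Section 4 presents the algorithm and the lemmas behind it. Section 5 compares it with existing methods. The proofs are collected in the appendix.

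## 2 PRELIMINARIES

### 2.1 Matrix $C^*$-Algebras

Let $p\ge2$ and $\mathcal A_2=\mathbb C^{p\times p}$. We write $\|\cdot\|$ for the operator and Euclidean norms, $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, and $\operatorname{cond}(a)=\|a\|\|a^{-1}\|$. We put $|a|^2=a^*a$, and $a\le b$ means that $b-a$ is positive semidefinite. For invertible $c$,

$$|a-c|^2\le\nu^2|c|^2\iff\|ac^{-1}-I\|\le\nu. \tag{2}$$

Fix an orthogonal decomposition $\mathbb C^p=H_1\oplus\dots\oplus H_r$ with projections $P_k$. The input algebra $\mathcal A_1$ consists of all matrices that are block diagonal for this decomposition. The case $r=1$ gives $\mathcal A_1=\mathcal A_2$. If the $H_k$ are the $p$ lines spanned by the Fourier vectors, then $\mathcal A_1$ is the circulant algebra $Circ(p)\simeq C^*(\mathbb Z/p\mathbb Z)$. In that case we work in the Fourier basis and write $x=\operatorname{diag}(x_1,\dots,x_p)$.

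We compare directions with the exterior product, normed by $\|u\wedge u'\|^2=\|u\|^2\|u'\|^2-|u^*u'|^2$. A matrix $B$ induces the map $\Lambda^2B:u\wedge u'\mapsto Bu\wedge Bu'$. It has norm at most $\|B\|^2$, and it vanishes if $B$ has rank one.

### 2.2 The Polynomial Kernel and Its RKHM

**Definition 2.1** (Hashimoto et al., 2023a, with one input). For $c_1,\dots,c_{q+1}\in\mathcal A_2$, put $\psi(x)=c_{q+1}xc_q\cdots xc_1$. The *polynomial kernel* of degree $q\ge1$ on $\mathcal A_1$ is $k(x,x')=\psi(x)^*\psi(x')$.

The RKHM is generated by the functions $k(\cdot,x')c$, so its elements have the form $x\mapsto\psi(x)^*c$. Renaming $x^*$ as $x$ gives (1). Thus $a_1,\dots,a_q$ specify the kernel, and $a_0$ specifies an element of its RKHM. We learn all of them.

## 3 LEARNING THE KERNEL PARAMETERS

### 3.1 Problem Setting

Throughout, $\kappa\ge2$.

**Definition 3.1.** The parameters $a_0,\dots,a_q$ are *$\kappa$-regular* if

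- (R1) $\|a_j\|\le\kappa$ and $\|a_j^{-1}\|\le\kappa$ for $0\le j\le q$;
- (R2) $\|P_ka_j^{-1}P_l\|\ge1/\kappa$ for all $k,l$ and $1\le j\le q-1$.

For circulant inputs, (R2) says that each inverted inner parameter couples every pair of Fourier components. For $\mathcal A_1=\mathcal A_2$, it follows from (R1).

**Example 3.2.** An entry of a Haar unitary matrix has modulus below $1/\kappa$ with probability at most $p/\kappa^2$ (Lemma A.1). Hence Haar unitary parameters are $\kappa$-regular with probability at least $1-p^3q/\kappa^2$.

**Definition 3.3.** The law of $x\in\mathcal A_1$ is *$\kappa$-admissible* in either of the following cases.

- (G) The entries of the diagonal blocks are independent standard complex Gaussians.
- (I) $\mathcal A_1=Circ(p)$, and $x_1,\dots,x_p$ are independent with $\mathrm E|x_k|^2\le\kappa$. Each $x_k$ has a density, on $\mathbb R$ or on $\mathbb C$, that is at most $\kappa$ everywhere and at least $1/\kappa$ within distance $1/\kappa$ of zero.

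A real image has conjugate pairs of Fourier components, so its circulant matrix $x$ does not satisfy (I). For real Gaussian white noise, however, the invertible encoding $\frac12((1-i)x+(1+i)x^*)$ does. Its eigenvalues $\operatorname{Re}x_k+\operatorname{Im}x_k$ are independent real Gaussians.

We observe i.i.d. examples $(x,y)$ with

$$y=(I+N)f(x),\qquad\|N\|\le\tfrac12,\qquad\|\mathrm E[N\mid x]\|\le\beta\quad\text{almost surely}. \tag{3}$$

By (2), the bound on $\|N\|$ says that $|y-f(x)|^2\le\frac14|f(x)|^2$. The noise may otherwise depend on $x$ in any way.

### 3.2 Main Result

**Theorem 3.4.** There are an absolute constant $C$ and a randomized algorithm with the following property. Let $f$ have $\kappa$-regular parameters, let the input law be $\kappa$-admissible, and assume (3). Given $\mathcal A_1,q,\kappa$ and $\varepsilon,\delta\in(0,1)$, the algorithm uses at most

$$\Big(\frac{pq\kappa}{\varepsilon\delta}\Big)^{C}$$

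examples, exact arithmetic operations and singular value decompositions of $p\times p$ matrices. With probability at least $1-\delta$, it returns $\hat a_0,\dots,\hat a_q$ such that $\hat f(x)=\hat a_qx\cdots x\hat a_0$ satisfies

$$|\hat f(x)-f(x)|^2\le(\beta+\varepsilon)^2|f(x)|^2\qquad\text{for every }x\in\mathcal A_1\text{ with }\operatorname{cond}(x)\le1/\varepsilon. \tag{4}$$

The output is a kernel machine of the same size and degree as the target. The term $\beta$ is unavoidable, since the noise $N=\pm\beta I$ cannot be told apart from a rescaling of $a_q$.

For Gaussian circulant inputs, (4) also controls the $\mathcal A_2$-valued squared loss.

**Corollary 3.5.** In Theorem 3.4, let $\mathcal A_1=Circ(p)$ with input law (G), let $\beta=0$, and let $\varepsilon\le1/(2p(q+2))$. Whenever (4) holds,

$$\mathrm E_x|\hat f(x)-f(x)|^2\le2\varepsilon^2\,\mathrm E_x|f(x)|^2.$$

**Remark 3.6.** Noise that is relative in the $C^*$-order is small in the directions where $f(x)$ is small, and the algorithm relies on those directions. Additive noise of a fixed size is not covered.

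## 4 THE ALGORITHM

Suppose $x$ has one unusually small singular value $z$. Then $x^{-1}$ is nearly of rank one at all $q$ places in

$$y^{-1}=a_0^{-1}x^{-1}a_1^{-1}\cdots x^{-1}a_q^{-1}(I+N)^{-1}.$$

For a typical vector $u$, the direction of $y^{-1}u$ therefore depends on $a_j$ only at order $z^j$. This reveals $a_0$, which we can divide off before continuing. Done naively, this requires $z$ to be exponentially small in $q$, and such examples are exponentially rare. We keep $z$ polynomially small by correcting all known factors each time a new one is found.

### 4.1 Normalization and Sampling

We use the following constants, each polynomial in $pq\kappa/(\varepsilon\delta)$ or the reciprocal of such a quantity:

$$\Gamma=\frac{10\kappa p^2q}{\delta},\quad\kappa_1=\kappa^2\Gamma^2,\quad R=16p\kappa,\quad K=16q^2,\quad\theta=\frac1{36p^2\kappa_1^2},\quad\theta'=\frac{\theta}{2\kappa^2K^4},$$

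$$M=\Big\lceil\frac{40p^3q^2}{\theta'\delta\varepsilon^2}\Big\rceil,\qquad L=\frac{100p^2q^2\kappa_1M}{\delta},\qquad t=L^{-C_0},\qquad\rho=t^{0.7}.$$

Note that $L$ exceeds $pM$, $q$, $R$, $K$, $9\kappa_1$, $1/\theta'$ and $1/\varepsilon$. We write $A\lesssim B$ if $A\le L^CB$ for an absolute constant $C$ that does not depend on $C_0$. Only finitely many such constants occur. We fix the absolute constant $C_0$ so that $L^Ct^{0.01}\le1/2$ for all of them.

A matrix that commutes with $\mathcal A_1$ can be moved between adjacent parameters without changing $f$. We remove this ambiguity with linear constraints. Draw independent uniform unit vectors $g_0\in\mathbb C^p$, $g_1,\dots,g_{q-1}\in H_1$, and $h_k\in H_k$. A matrix $b$ in position $j<q$ is *normalized* if $g_j^*bh_k=1$ for all $k$.

**Lemma 4.1.** With probability at least $1-\delta/5$, we can write

$$f(x)^{-1}=b_0x^{-1}b_1\cdots x^{-1}b_q$$

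for all invertible $x\in\mathcal A_1$, where $b_0,\dots,b_{q-1}$ are normalized and

$$\|b_j\|,\|b_j^{-1}\|\le\kappa_1\ \ (j<q),\qquad\|P_kb_jP_k\|\ge1/\kappa_1\ \ (1\le j<q),\qquad\operatorname{cond}(b_q)\le\kappa_1.$$

For $t'\in\{t,\sqrt t\}$, an example has *type* $(k,t')$ if the smallest singular value $z$ of $x$ belongs to block $k$ and lies in $[t'/K,t']$, while all other singular values lie in $[1/R,R]$. We then write

$$x=z\,wv^*+x_0,$$

where $v,w\in H_k$ are unit singular vectors, $x_0v=0$ and $w^*x_0=0$. We call $(wv^*,x_0)$ the *frame* of $x$. The common phase of $v$ and $w$ is chosen as a function of the frame.

**Lemma 4.2.** With probability at least $1/2$, all singular values of $x$ lie in $[1/R,R]$. Each type has probability at least $t^2/(8R^2)$. Conditionally on the type $(k,t')$:

1. the lines $\mathbb Cv$ and $\mathbb Cw$ are independent and uniform in $H_k$;
2. given the frame, $s=t'/(Kz)$ has density at least $1/(\kappa^2K^3)$ on $[1/K,1]$.

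The proof of Theorem 3.4 uses the input law only through this lemma.

A *batch at scale $t'$* consists of $M$ fresh examples of each type $(k,t')$, $k=1,\dots,r$, obtained by discarding the others. Each example in it receives an independent uniform unit vector $u\in\mathbb C^p$.

### 4.2 Finding and Correcting the Factors

Put $G_J(x)=b_0x^{-1}\cdots b_{J-1}x^{-1}$, with $G_0=I$. Let $\hat G_J$ be the same product formed with the current estimates $\hat b_j$. For $J=0,\dots,q-1$, perform Steps 1 and 2. Then perform Step 3.

**Step 1 (new factor).** Draw a batch at scale $\sqrt t$. For each example, let $\xi$ be a unit vector parallel to $\hat G_J(x)^{-1}y^{-1}u$. Let $\hat b_J$ be the normalized matrix $b$ minimizing

$$t^{-0.8}\sum_{\rm batch}\|\xi\wedge bv\|^2+\|b\|_{\rm HS}^2. \tag{5}$$

**Step 2 (correction).** Make one pass for each of $\eta=t^{0.2},t^{0.3},t^{0.5}$, in this order. In each pass, draw a batch at scale $t$. For each example, put

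$$Q_0=I,\qquad Q_{m+1}=x^{-1}\hat b_{J-m}Q_m\quad(0\le m<J),$$

$$\xi=(\hat b_0Q_J)^{-1}y^{-1}u,\qquad X=\frac{v^*Q_Jv}{v^*Q_J\xi}\,\xi,\qquad\Phi(D')=v\wedge\sum_{m=0}^JQ_m^{-1}D'_mQ_mv.$$

Here $D'=(D'_0,\dots,D'_J)$ ranges over the linear space of tuples for which every $\hat b_{J-m}(I+D'_m)$ is normalized. Let $\hat D$ minimize

$$\eta^{-4}\sum_{\rm batch}\|v\wedge X-\Phi(D')\|^2+\sum_{m=0}^J(\eta\rho^m)^{-2}\|D'_m\|_{\rm HS}^2, \tag{6}$$

and replace each $\hat b_{J-m}$ by $\hat b_{J-m}(I+\hat D_m)$.

**Step 3 (last factor).** Draw $M$ examples whose singular values all lie in $[1/R,R]$. Return the average of $y\hat G_q(x)$ as $\hat a_q$, and return $\hat a_j=\hat b_j^{-1}$ for $j<q$.

Step 2 is a damped Gauss–Newton step in the spirit of Marquardt (1963), with damping that grows geometrically with $m$.

### 4.3 Error Analysis

To prove Theorem 3.4, we maintain the following invariant.

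**Definition 4.3.** Normalized invertible estimates $\hat b_0,\dots,\hat b_J$ are *$\eta$-accurate* if the errors $D_m=\hat b_{J-m}^{-1}b_{J-m}-I$ satisfy $\|D_m\|\le\eta\rho^m$ for $0\le m\le J$.

A frame is *good* if $|w^*b_jv|\ge2/L$ for $1\le j<q$. An example is *good* if its frame is good and $|w^*cu|\ge\|c\|/L$, where $c=b_q(I+N)^{-1}$.

For a batch in Step 1, we let $\Phi$ denote the map $\Delta\mapsto v\wedge\Delta v$. A batch is *successful* if all its examples are good and the following holds for each $k$: with probability at least $1-\theta'$, the map $\Phi_{\rm new}$ of a fresh example of type $(k,t')$ satisfies

$$\|\Phi_{\rm new}(\Delta)\|^2\le\sum_{\rm batch}\|\Phi(\Delta)\|^2\qquad\text{for all }\Delta. \tag{7}$$

We will see that, with high probability, all batches are successful.

The first lemma says that the unknown factors and the noise barely affect the observed direction. It is an invariant cone argument of the kind used for dominated matrix products (Bochi & Gourmelon, 2009).

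**Lemma 4.4.** For a good example at scale $t'$ and $0\le J<q$, the vector $y^{-1}u$ is a nonzero multiple of $G_J(x)b_J\zeta$ for some $\zeta$ with $\|\zeta-v\|\lesssim t'$.

Next, accurate factors can be divided off at the coarser scale $\sqrt t$, which justifies Step 1.

**Lemma 4.5.** If $\hat b_0,\dots,\hat b_{J-1}$ are $t^{0.9}$-accurate and $\operatorname{cond}(x)\le L^2t^{-1/2}$, then $\|\hat G_J(x)^{-1}G_J(x)-I\|\lesssim t^{0.4}$.

**Lemma 4.6.** If $\hat b_0,\dots,\hat b_{J-1}$ are $t^{0.9}$-accurate and the batch in Step 1 is successful, then $\hat b_0,\dots,\hat b_J$ are $t^{0.2}$-accurate.

At the finer scale $t$, the residual $v\wedge X$ can be exponentially large in $J$. It is nevertheless linear in the errors, up to a small *absolute* remainder.

**Lemma 4.7.** Let $t^{0.5}\le\eta\le t^{0.2}$. If $\hat b_0,\dots,\hat b_J$ are $\eta$-accurate, then every good example at scale $t$ satisfies $\|v\wedge X-\Phi(D)\|\lesssim\eta^2$.

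Finally, the regression separates the contributions of the different factors.

**Lemma 4.8.** Under the assumptions of Lemma 4.7, a pass of Step 2 with a successful batch produces $L^C\eta^2$-accurate estimates, for an absolute constant $C$.

### 4.4 Computational Complexity

There are $4q$ batches. By Lemma 4.2, filling them and performing Step 3 takes at most $40pqMR^2/t^2$ examples in expectation. We stop if $5/\delta$ times this number is exceeded. Problems (5) and (6) are ridge regressions with linear constraints and at most $p^2q$ unknowns, so each reduces to a linear system. The total cost is thus $L^{O(C_0)}$. The exponent is large, and we have not tried to reduce it.

## 5 CONNECTION WITH EXISTING METHODS

### 5.1 Connection with Fixed Kernels and Neural Networks

Let $\langle h,f\rangle=\mathrm E_x\operatorname{tr}(h(x)^*f(x))$, with norm $\|\cdot\|_2$. We say that an estimate *succeeds* if $\|\hat f-f\|_2^2\le\|f\|_2^2/2$. The next result applies the standard dimension and correlation arguments (see Kamath et al., 2020; Shamir, 2018) to the products (1).

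**Proposition 5.1.** Let $\mathcal A_1=Circ(p)$ with input law (G), let $a_0,\dots,a_q$ be independent Haar unitaries, and put $\chi=q!\,(2/p)^q$.

1. An estimate that lies in a space of dimension $n_0$, chosen independently of the parameters, succeeds with probability at most $2n_0\chi/p^2$.
2. Suppose an algorithm accesses $f$ only through $n_0$ adaptively chosen correlations $\langle h,f\rangle$, each given up to an error $\tau\|h\|_2\|f\|_2$, where $0<\tau\le1/2$. For some choice of the errors, it succeeds with probability at most $(n_0+1)\chi/(p\tau)^2$.

With $n$ examples, a fixed kernel produces an estimate $\sum_{i=1}^nk(\cdot,x_i)c_i$ with $c_i\in\mathbb C^{p\times p}$. This is so for an RKHS applied entrywise, for a vvRKHS with output space $\mathbb C^{p\times p}$, and for an RKHM over $\mathcal A_2$. Hence $n_0\le np^2$, and success with probability $1/2$ requires $n\ge1/(4\chi)$. Choosing among $S$ kernels reduces this bound by a factor of at most $S$.

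Stirling's formula gives $\chi\le e\sqrt q\,(2q/(ep))^q$. For $q=p$, fixed kernels therefore need $e^{\Omega(p)}$ examples. By Example 3.2 and Corollary 3.5, our algorithm succeeds on the same targets with $p^{O(1)}$ examples and operations.

For any network, including a CNN, the population gradient of the squared loss depends on $f$ only through correlations. Part 2 thus rules out polynomially many gradient steps on a network of polynomial size, when $q=p$ and the correlations carry adversarial errors of inverse-polynomial relative size. It is not a lower bound for every way of training a CNN on individual examples.

### 5.2 Connection with Algebraic Branching Programs

The product (1) is an algebraic branching program of width $p$. The closest earlier result we know is that of Kayal, Nair & Saha (2019). They factor random products of linear matrices of width $p$ over finite fields in polynomial time, using black-box queries and at least $4p^2$ variables. In our setting the examples are random and noisy, and there may be only $p$ variables. On the other hand, we use the special feature of (1) that all layers become singular together. Removing one factor at a time is also familiar for univariate matrix polynomials with known coefficients (Haah, 2019).

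A construction of Ben-Or & Cleve (1992) shows what dropping (R2) would entail.

**Proposition 5.2.** Let $\mathcal A_1=Circ(p)$ with $p\ge3$. Let $\Psi$ be an arithmetic formula of depth $h$, with binary gates $+,\times$ and leaves $\pm1$ or $x_k/x_p$ for $k<p$. There are $q\le p4^h$ and parameters satisfying (R1) with $\kappa=2$ such that, for invertible $x$,

$$f(x)=(\det x)^{q/p}\big(I+\Psi(x)e_1e_3^*\big).$$

For this target and $\beta=0$, the guarantee (4) would predict $\Psi(x)$ to within $\varepsilon(1+|\Psi(x)|)$. Theorem 3.4 without (R2) would therefore learn all arithmetic formulas of logarithmic depth from random examples, a task for which we know no efficient algorithm. For Gaussian inputs in the full matrix algebra, the theorem does cover these same parameters.

### 5.3 Connection with Guarantees for Deep Models

The idea that later layers can correct earlier ones is the backward feature correction of Allen-Zhu & Li (2023), proved for networks of slowly growing depth. Recent guarantees for other deep models reach logarithmic depth (Ren et al., 2026), use active queries (Tang et al., 2026), or reach polynomial depth by observing labels for intermediate concepts (Daniely, 2026). For the model (1), Theorem 3.4 reaches polynomial depth from random inputs and final outputs alone.

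## 6 CONCLUSION

For regular parameters, admissible random inputs and relative noise, the $C^*$-algebra-valued polynomial kernel with one input can be trained in polynomial time at every degree. On Gaussian circulant inputs with Haar unitary parameters and $q=p$, the trained kernel is exponentially more sample efficient than any fixed kernel. The algorithm obtains this advantage by multiplying and inverting labels in the output algebra. Sums of products over several inputs, layers with biases, and additive noise remain open, as does an algorithm with a practical exponent.

# APPENDIX

## Notation

For a Laurent polynomial $F(z)=\sum_i[F]_iz^i$ with vector or matrix coefficients, and for $s>0$, we put

$$\|F\|_s=\sum_i\|[F]_i\|\,s^i,\qquad F^-=\sum_{i\le0}[F]_iz^i.$$

The norm $\|\cdot\|_s$ is submultiplicative and bounds $\|[F]_0\|$. We use it with $s=t$ and with $s=\lambda:=L^{-9}$. The pseudoinverse of $a$ is $a^+$.

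## A Auxiliary Lemmas

**Lemma A.1.** Let $v,w$ be independent uniform unit vectors in subspaces $H,H'\subseteq\mathbb C^p$. For a unit vector $e\in H$, a linear map $B:H\to H'$ and $0<s\le1$,

$$\Pr(|e^*v|^2<s)\le ps,\qquad\Pr(|w^*Bv|<s\|B\|)\le2ps.$$

**Proof.** The first probability is $0$ if $\dim H=1$, and $1-(1-s)^{\dim H-1}$ otherwise. Taking for $e$ a top right singular vector of $B$ gives $\|Bv\|\ge\sqrt s\|B\|$, except with probability $ps$. Given $v$, we have $|w^*Bv|\ge\sqrt s\|Bv\|$, except with probability $ps$. □

The next lemma is the leave-one-out bound for leverage scores (compare Cohen et al., 2015).

**Lemma A.2.** Let $\Phi_0,\dots,\Phi_M$ be i.i.d. random matrices with $n_0$ columns. With probability at least $1-2n_0/(M\theta')$ over $\Phi_1,\dots,\Phi_M$,

$$\Pr_{\Phi_0}\Big(\Phi_0^*\Phi_0\le\sum_{i=1}^M\Phi_i^*\Phi_i\Big)\ge1-\theta'.$$

**Proof.** Let $S=\sum_{i=0}^M\Phi_i^*\Phi_i$. The numbers $\operatorname{tr}(\Phi_iS^+\Phi_i^*)$ are nonnegative and exchangeable, and they sum to $\operatorname{rank}S\le n_0$. So the one with $i=0$ exceeds $1/2$ with probability at most $2n_0/M$. Otherwise $\Phi_0^*\Phi_0\le S/2$, which is the desired inequality. Now apply Markov's inequality to the conditional failure probability. □

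**Lemma A.3.** Let $b$ be normalized in position $j$, with $\|b\|\le2\kappa_1$. Let $\Delta$ satisfy $g_j^*b\Delta h_k=0$ for all $k$. Suppose that, for every $k$, a uniform unit vector $v\in H_k$ satisfies $\|v\wedge\Delta v\|\le\alpha$ with probability at least $1-\theta$. Then $\|\Delta\|\le\alpha/\sqrt\theta$.

**Proof.** Fix $k$. Put $n=\dim H_k$, $c_k=\operatorname{tr}(P_k\Delta)/n$ and $T_k=(\Delta-c_kI)P_k$. For a traceless operator $A$ on $H_k$, we have $\mathrm E|v^*Av|^2=\|A\|_{\rm HS}^2/(n(n+1))$. Hence

$$\alpha^2+\theta\|\Delta\|^2\ge\mathrm E\|v\wedge T_kv\|^2=\frac{\|T_k\|_{\rm HS}^2}{n}-\frac{\|P_kT_k\|_{\rm HS}^2}{n(n+1)}\ge\frac{\|T_k\|^2}{2p}.$$

The constraint reads $c_k+g_j^*bT_kh_k=0$. Thus $|c_k|\le2\kappa_1\|T_k\|$ and $\|\Delta P_k\|\le3\kappa_1\|T_k\|$. It follows that

$$\|\Delta\|^2\le\sum_k\|\Delta P_k\|^2\le18p^2\kappa_1^2(\alpha^2+\theta\|\Delta\|^2)=\frac{\alpha^2}{2\theta}+\frac{\|\Delta\|^2}2.\qquad\square$$

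**Lemma A.4.** Let $F(s)=\sum_{i=0}^qF_is^i$ have vector coefficients. If $\|F(s)\|\le\alpha$ on $[0,1]$ outside a set of measure at most $1/(8q^2)$, then $\|F_i\|\le2\alpha(2q^2)^i/i!$.

**Proof.** Markov's polynomial inequality (Borwein & Erdélyi, 1995) states that $\sup|P'|\le2q^2\sup|P|$ on $[0,1]$ for real polynomials of degree at most $q$. Applying real linear functionals extends it to $F$. Thus $\|F\|\ge\frac12\sup\|F\|$ on an interval of length $1/(4q^2)$, which forces $\sup\|F\|\le2\alpha$. Applying the inequality $i$ times bounds $F^{(i)}(0)=i!F_i$. □

## B Proofs

### Proof of Lemma 4.1

Put $\gamma_{j,k}=g_j^*a_j^{-1}h_k$ for $0\le j<q$. We apply Lemma A.1, using (R2) for $j\ge1$ and $\|a_0^{-1}P_k\|\ge1/\kappa$ for $j=0$. All the $|\gamma_{j,k}|$ lie in $[1/\Gamma,\kappa]$, except with probability $2p^2q\kappa/\Gamma=\delta/5$.

Let $\gamma_j=\sum_k\gamma_{j,k}P_k$, and define

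$$b_0=a_0^{-1}\gamma_0^{-1},\qquad b_j=\gamma_{j-1,1}^{-1}\,\gamma_{j-1}a_j^{-1}\gamma_j^{-1}\quad(1\le j<q).$$

These matrices are normalized, since $\gamma_{j-1,1}^{-1}\gamma_{j-1}$ is the identity on $H_1$. The $\gamma_j$ commute with $\mathcal A_1$, so the factorization holds with $b_q$ a scalar multiple of $\gamma_{q-1}a_q^{-1}$. The bounds follow from (R1), (R2), $\|\gamma_j\|\le\kappa\le\Gamma$ and $\|\gamma_j^{-1}\|\le\Gamma$. □

### Proof of Lemma 4.2

*Case (G).* We use the following facts about an $n\times n$ standard complex Gaussian matrix (Edelman, 1988). It has the law of $W\operatorname{diag}(\sigma)V^*$, where $W,V,\sigma$ are independent and $W,V$ are Haar unitaries. The density of $\sigma$ is proportional to

$$\prod_i\sigma_ie^{-\sigma_i^2}\prod_{i<l}(\sigma_i^2-\sigma_l^2)^2,$$

and $\Pr(\min_i\sigma_i\ge s)=e^{-ns^2}$.

Claim 1 follows at once. Since $\mathrm E\|x\|_{\rm HS}^2\le p^2$, all singular values lie in $[1/R,R]$ with probability at least $1-(p+p^2)/R^2\ge1/2$.

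Condition on the singular vectors and on all singular values except the smallest one, $z$, of block $k$. Suppose these other singular values lie in $[1/R,R]$. Then $z$ has density proportional to $zh(z)$, where

$$h(z)=e^{-z^2}\prod_i\max(\sigma_i^2-z^2,0)^2$$

and the product runs over the other singular values of the block. The function $h$ is nonincreasing, and $h(t')/h(0)\ge1-2pR^2t'^2\ge1/2$. Given also $z\le R$, the event $z\in[t'/K,t']$ therefore has probability at least $t'^2/(4R^2)$. So the type has probability at least $t'^2/(8R^2)$.

*Case (I).* Claim 1 is trivial, as the blocks are lines. Each $|x_l|$ falls outside $[1/R,R]$ with probability at most $2\kappa/R+\kappa/R^2\le1/(4p)$. Also, $|x_k|\in[t'/K,t']$ with probability at least $t'^2/\kappa$. Independence gives both probability bounds. Given the frame, $z$ has density proportional to $h(z)$ in the real case and to $zh(z)$ in the complex case, where now $1/\kappa\le h\le\kappa$ on $[t'/K,t']$.

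*Claim 2.* In both cases, the conditional density of $s$ is proportional to $s^{-2}h(z)$ or $s^{-3}h(z)$. It varies by a factor of at most $\kappa^2K^3$ on $[1/K,1]$, an interval of length less than one. □

### Proof of Lemma 4.4

Put $U=zx^{-1}=vw^*+zx_0^+$, and note that $\|x_0^+\|\le R\le L$. If a vector $\xi\ne0$ satisfies $|w^*\xi|\ge L^{-3}\|\xi\|$, then $\zeta=U\xi/(w^*\xi)$ satisfies $\|\zeta-v\|\le L^4t'$. For such a $\zeta$ and $1\le j<q$,

$$|w^*b_j\zeta|\ge2/L-L^5t'\ge1/L\ge L^{-3}\|b_j\zeta\|.$$

So the argument can be repeated with $b_j\zeta$ in place of $\xi$, with the same constants. We have $y^{-1}u=b_0x^{-1}\cdots b_{q-1}x^{-1}cu$, and goodness allows us to start from $\xi=cu$. Repeating for $j=q-1,\dots,J+1$ proves the claim. □

### Proof of Lemma 4.5

For estimates $\hat b_0,\dots,\hat b_J$, put $E_m=Q_m^{-1}D_mQ_m$. Substituting $b_{J-m}=\hat b_{J-m}(I+D_m)$ gives the identity

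$$G_J(x)b_J=\hat b_0Q_J\,(I+E_J)\cdots(I+E_1)(I+E_0). \tag{8}$$

The lemma is trivial for $J=0$. For $J\ge1$, we apply (8) with $J-1$ in place of $J$ and obtain

$$\hat G_J(x)^{-1}G_J(x)=(I+xE_{J-1}x^{-1})\cdots(I+xE_0x^{-1}).$$

Accuracy implies $\|\hat b_j\|,\|\hat b_j^{-1}\|\le2\kappa_1\le L$. Hence

$$\|xE_mx^{-1}\|\le\operatorname{cond}(x)\,\big(L^2\operatorname{cond}(x)\big)^m\,t^{0.9+0.7m}\le L^2t^{0.4}\,t^{0.1m}.$$

These bounds sum to at most $2L^2t^{0.4}$, which proves the claim. □

### Proof of Lemma 4.6

The examples in the batch have $\operatorname{cond}(x)\le RKt^{-1/2}\le L^2t^{-1/2}$. By Lemmas 4.4 and 4.5, each satisfies $\|b_Jv-\alpha\xi\|\lesssim t^{0.4}$ for some scalar $\alpha$ with $|\alpha|\lesssim1$. The batch has at most $L$ examples, so the value of (5) at $b_J$ is $\lesssim1$.

The minimizer therefore satisfies $\|\hat b_J\|\lesssim1$, and $\|\xi\wedge\hat b_Jv\|\lesssim t^{0.4}$ on the batch. Thus $\|b_Jv\wedge\hat b_Jv\|\lesssim t^{0.4}$. Put $\Delta=b_J^{-1}\hat b_J-I$. Applying $\Lambda^2b_J^{-1}$ gives $\|v\wedge\Delta v\|\lesssim t^{0.4}$ on the batch.

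By (7), a bound of the same form holds with probability at least $1-\theta$ for a uniform $v$ in each block. Both $b_J$ and $\hat b_J$ are normalized, so Lemma A.3 yields $\|\Delta\|\lesssim t^{0.4}$. Hence $\hat b_J$ is invertible and $\|\hat b_J^{-1}b_J-I\|\le t^{0.2}$.

For $m\ge1$, the error in position $J-m$ is unchanged, and is at most $t^{0.9}\rho^{m-1}=t^{0.2}\rho^m$. □

### Proof of Lemma 4.7

**Partial products.** Fix a good frame. Accuracy gives $\|\hat b_j\|,\|\hat b_j^{-1}\|\le L$, and $|w^*\hat b_jv|\ge1/L$ for $j\ge1$. For $0\le m<J$, define

$$B_m=\frac{z\,x^{-1}\hat b_{J-m}}{w^*\hat b_{J-m}v}=v\ell_m+zC_m.$$

The row vector $\ell_m$ and the matrix $C_m$ depend only on the frame, and

$$\ell_mv=1,\qquad\|\ell_m\|\le L^2,\qquad\|C_m\|\le L^3.$$

Multiplying $Q_m$ by a nonzero scalar changes none of $E_m$, $X$ and $\Phi$. In this proof and the next, we may therefore take $Q_m=B_{m-1}\cdots B_0$.

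For $n>m$, expand $B_{n-1}\cdots B_m$ in powers of $z$. A run of consecutive factors $v\ell_i$ collapses to its rightmost factor. So a term with $i$ factors of the form $C_l$ has norm at most $L^{3i}L^{2(i+1)}$, and there are at most $q^i\le L^i$ such terms. Hence

$$\|B_{n-1}\cdots B_m-v\ell_m\|_s\le2L^8s\qquad(0<s\le\lambda). \tag{9}$$

Moreover, $B_m^{-1}=(w^*\hat b_{J-m}v)\,\hat b_{J-m}^{-1}(wv^*+z^{-1}x_0)$. Therefore

$$\|B_m^{-1}\|_\lambda\lesssim1,\qquad\|B_m(z)^{-1}\|\lesssim1/t\quad(t/K\le z\le t). \tag{10}$$

**Bounds on $E_m$.** Now fix $z\in[t/K,t]$. Put

$$\omega_m=v^*B_{J-1}\cdots B_m\ \ (m<J),\qquad\omega_J=v^*,\qquad\omega=\frac{v^*Q_J}{v^*Q_Jv}.$$

By (9), we have $\|Q_m\|\lesssim1$ and $\|Q_mv-v\|\lesssim t$ for all $m$, and $\|\omega_m-\ell_m\|\lesssim t$ for $m<J$. In particular, $\|\omega\|\lesssim1$.

Let $d\in\ker\omega$ and $m<J$. Then $\omega_mQ_md=v^*Q_Jd=0$, so $|\ell_mQ_md|\lesssim t\|Q_md\|$. It follows that $\|Q_{m+1}d\|\lesssim t\|Q_md\|$. Thus $\|Q_md\|\le(L^Ct)^m\|d\|$ for all $m\le J$, while $\|Q_m^{-1}\|\le(L^C/t)^m$ by (10). We also have $\omega E_m=\omega_mD_mQ_m/(v^*Q_Jv)$. With $\mu=t^{-0.32}$, these facts give

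$$\|E_md\|\le\eta\,t^{0.68m}\|d\|\quad(d\in\ker\omega),\qquad\|E_mv\|\le2\eta\mu^m,\qquad\|\omega E_m\|\lesssim\eta\rho^m. \tag{11}$$

**The errors act nearly as translations.** Take $\zeta$ from Lemma 4.4. We apply the factors of (8) one at a time, rescaling so as to stay in the affine plane $\{\omega=1\}$:

$$X_0=\frac{\zeta}{\omega\zeta},\qquad X_{m+1}=\frac{X_m+E_mX_m}{1+\alpha_m},\qquad\alpha_m=\omega E_mX_m.$$

Write $X_m=v+d_m$ with $d_m\in\ker\omega$. Then $\|d_0\|\lesssim t$, and

$$(1+\alpha_m)\,d_{m+1}=d_m+E_mv+E_md_m-\alpha_mv. \tag{12}$$

We claim that $\|d_m\|\le\eta\mu^m$. This holds for $m=0$, since $\eta\ge\sqrt t$. If it holds for $m$, then (11) gives $|\alpha_m|\lesssim\eta(\rho\mu)^m$, so $|\alpha_m|\le1/2$. Then (12) gives $\|d_{m+1}\|\lesssim\eta\mu^m$, and hence $\|d_{m+1}\|\le\eta\mu^{m+1}$. This proves the claim and shows that no denominator vanishes. By (8) and Lemma 4.4, $X=X_{J+1}$.

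Take the exterior product of (12) with $v$ and sum over $m$:

$$v\wedge X-\Phi(D)=v\wedge d_0+\sum_{m=0}^Jv\wedge(E_md_m-\alpha_md_{m+1}).$$

Here

$$\|E_md_m\|\le\eta^2t^{0.36m},\qquad|\alpha_m|\,\|d_{m+1}\|\lesssim\eta^2(\rho\mu^2)^m=\eta^2t^{0.06m}.$$

Since $\|d_0\|\lesssim t\le\eta^2$, the total is $\lesssim\eta^2$. □

### Proof of Lemma 4.8

The true error $D$ is feasible for (6). By Lemma 4.7, its objective value is $\lesssim1$. The same is then true of $\hat D$, so $\Delta=\hat D-D$ satisfies

$$\sum_{\rm batch}\|\Phi(\Delta)\|^2\lesssim\eta^4,\qquad\|\Delta_m\|\lesssim\eta\rho^m. \tag{13}$$

We will improve the second bound to $\|\Delta_m\|\lesssim\eta^2\rho^m$.

**Choice of frames.** For type $(k,t)$, let $\mathcal S_k$ be the set of good frames given which (7) fails with conditional probability at most $2\theta'/\theta=1/(\kappa^2K^4)$. By Lemmas A.1, 4.1 and 4.2, a frame fails to be good with probability at most $4pq\kappa_1/L\le\theta/2$. By Markov's inequality, $\mathcal S_k$ thus has probability at least $1-\theta$. Put $\mathcal S=\bigcup_k\mathcal S_k$.

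Fix a frame in $\mathcal S$ and regard $z$ as a variable. Define

$$V_m=Q_mv,\qquad W_m=V_m\wedge Q_m\sum_{n=m}^JQ_n^{-1}\Delta_nV_n\qquad(0\le m\le J).$$

Each $V_m$ is a polynomial with constant term $v$, and $\|V_m\|_\lambda\lesssim1$ by (9). Each $W_m$ is a Laurent polynomial. In particular, $W_0(z)=\Phi(\Delta)$ has no powers below $z^{-J}$. From the definition, $W_J=V_J\wedge\Delta_JV_J$ and

$$W_{m+1}=(\Lambda^2B_m)\,(W_m-V_m\wedge\Delta_mV_m)\qquad(m<J). \tag{14}$$

**From values to coefficients.** By (9), (10) and (13),

$$\|W_0\|_\lambda\lesssim\sum_m\eta\,(L^C\rho)^m\lesssim\eta.$$

The positive powers therefore contribute little at scale $t$:

$$\|W_0-W_0^-\|_t\le(t/\lambda)\,\|W_0\|_\lambda\lesssim\eta^2.$$

Consider the polynomial $F(s)=W_0^-(t/(Ks))$. By (7), (13) and Lemma 4.2, we have $\|F(s)\|\lesssim\eta^2$ on $[1/K,1]$, outside a set of measure at most $1/K$. Together with $[0,1/K]$, the exceptional set has measure at most $2/K=1/(8q^2)$.

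The coefficients of $F$ are $[W_0]_{-i}(K/t)^i$. Lemma A.4 gives $\|[W_0]_{-i}\|\,t^{-i}\lesssim\eta^2\,8^{-i}/i!$, and so

$$\|W_0^-\|_t\lesssim\eta^2. \tag{15}$$

**Forward recursion.** Since $B_m(0)$ has rank one, $\Lambda^2B_m$ contains only positive powers of $z$, and $\|\Lambda^2B_m\|_t\lesssim t$. The term $V_m\wedge\Delta_mV_m$ is a polynomial. Hence (14) implies

$$W_{m+1}^-=\big((\Lambda^2B_m)\,W_m^-\big)^-,\qquad\|W_{m+1}^-\|_t\lesssim t\,\|W_m^-\|_t.$$

With (15) and $L^Ct\le\rho$, this yields

$$\|[W_m]_0\|\lesssim\eta^2\rho^m\qquad(0\le m\le J). \tag{16}$$

**Backward recursion.** Let $A_m$ be the supremum of $\|W_m\|_\lambda$ over the frames in $\mathcal S$, and put $A_{J+1}=0$. Rewrite (14) as

$$W_m=V_m\wedge\Delta_mV_m+(\Lambda^2B_m^{-1})\,W_{m+1}, \tag{17}$$

where the last term is absent for $m=J$. Comparing constant coefficients, and using (10) and (16), gives

$$\|v\wedge\Delta_mv\|\lesssim\eta^2\rho^m+A_{m+1}$$

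for every frame in $\mathcal S$. Each $\mathcal S_k$ has probability at least $1-\theta$. Lemma A.3 with $b=\hat b_{J-m}$ therefore gives

$$\|\Delta_m\|\lesssim\eta^2\rho^m+A_{m+1}. \tag{18}$$

On the other hand, (17) gives $A_m\lesssim\|\Delta_m\|+A_{m+1}$. Thus $A_m\le L^C(\eta^2\rho^m+A_{m+1})$, and by iteration

$$A_m\le L^C\eta^2\rho^m\sum_{i\ge0}(L^C\rho)^i\lesssim\eta^2\rho^m.$$

By (18), we conclude that $\|\Delta_m\|\lesssim\eta^2\rho^m$.

**The update.** By (13), $\|\hat D_m\|\le1/2$. The updated estimates are thus invertible, and they are normalized by construction. Their errors are

$$(I+\hat D_m)^{-1}(I+D_m)-I=-(I+\hat D_m)^{-1}\Delta_m,$$

which have norm $\lesssim\eta^2\rho^m$. □

### Proof of Theorem 3.4

We exclude five events, each of probability at most $\delta/5$.

1. The conclusion of Lemma 4.1 fails.
2. The limit on examples in Section 4.4 is exceeded. This is bounded by Markov's inequality.
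3. Some example in a batch is not good. A frame fails with probability at most $4pq\kappa_1/L$. Since $\operatorname{cond}(c)\le3\kappa_1$, Lemma A.1 shows that the condition on $u$ fails with probability at most $p(3\kappa_1/L)^2\le p\kappa_1/L$. There are at most $4pqM$ examples, and $20p^2q^2\kappa_1M/L=\delta/5$.
4. Some batch fails the requirement involving (7). Each batch is independent of the preceding estimates, so Lemma A.2 applies with $n_0\le p^2q$. A union bound over batches and blocks gives $8p^3q^2/(M\theta')\le\delta/5$.
5. The average noise $\bar N$ in Step 3 has $\|\bar N\|>\beta+\varepsilon/2$. These examples are selected on the basis of $x$ alone, and $\|N\|_{\rm HS}^2\le p/4$. Chebyshev's inequality for the average of $N-\mathrm E[N\mid x]$ bounds the probability by $p/(M\varepsilon^2)\le\delta/5$.

Outside these events, all batches are successful. Suppose $\hat b_0,\dots,\hat b_{J-1}$ are $t^{0.9}$-accurate, which is vacuous for $J=0$. By Lemma 4.6, Step 1 gives $t^{0.2}$-accurate estimates $\hat b_0,\dots,\hat b_J$. By Lemma 4.8, the three passes of Step 2 make them $t^{0.3}$-, $t^{0.5}$- and $t^{0.9}$-accurate in turn. By induction, $\hat b_0,\dots,\hat b_{q-1}$ are $t^{0.9}$-accurate at the end.

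Put

$$T(x)=b_q^{-1}\hat G_q(x)^{-1}G_q(x)\,b_q.$$

Lemma 4.5 and $\operatorname{cond}(b_q)\le\kappa_1$ give $\|T(x)-I\|\lesssim t^{0.4}$ whenever $\operatorname{cond}(x)\le L^2$. This covers the examples in Step 3 and the inputs in (4).

Since $f(x)=b_q^{-1}G_q(x)^{-1}$, we have $y\hat G_q(x)b_q=(I+N)T(x)^{-1}$. Averaging gives

$$\|\hat a_qb_q-I-\bar N\|\lesssim t^{0.4}.$$

Finally, $\hat f(x)=\hat a_q\hat G_q(x)^{-1}$, so $\hat f(x)f(x)^{-1}=\hat a_qb_q\,T(x)$. Hence

$$\|\hat f(x)f(x)^{-1}-I\|\le\beta+\varepsilon/2+L^Ct^{0.4}\le\beta+\varepsilon.$$

By (2), this is (4). The cost was bounded in Section 4.4. □

### Proof of Corollary 3.5

Put $n=2p(q+2)$. Let $\Omega$ be the event that $|x_k|^2\in[1/n,n]$ for all $k$. On $\Omega$, we have $\operatorname{cond}(x)\le n\le1/\varepsilon$.

Let $x^\alpha$ be a monomial of degree $q$. Under the Gaussian law reweighted by $|x^\alpha|^2/\alpha!$, the variable $|x_k|^2$ has the Gamma distribution with shape $\alpha_k+1$. Its density is at most $1$ and its mean is at most $q+1$. So $\Omega^c$ has reweighted probability at most $p(q+2)/n=1/2$.

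The event $\Omega$ is invariant under rotating each coordinate, so distinct monomials are orthogonal on it. Expanding $\hat f-f$ into monomials therefore gives

$$\mathrm E|\hat f-f|^2\le2\,\mathrm E\big[1_\Omega|\hat f-f|^2\big]\le2\varepsilon^2\,\mathrm E|f|^2.\qquad\square$$

### Proof of Proposition 5.1

A Haar unitary $a$ satisfies $\mathrm E[aBa^*]=(\operatorname{tr}B/p)I$. Applying this to $a_0,\dots,a_q$ in turn gives

$$\mathrm E_a\big[f(x)_{il}\overline{f(x')_{i'l'}}\big]=\frac{\delta_{ii'}\delta_{ll'}}{p^{q+1}}\Big(\sum_kx_k\overline{x'_k}\Big)^q=\delta_{ii'}\delta_{ll'}\frac{q!}{p^{q+1}}\sum_{|\alpha|=q}\frac{x^\alpha\,\overline{x'^\alpha}}{\alpha!}.$$

The functions $x^\alpha/\sqrt{\alpha!}$ are orthonormal. Hence $\mathrm E_a|\langle h,f\rangle|^2\le q!\,p^{-q-1}\|h\|_2^2$ for every fixed $h$.

For all unitary parameters, the arithmetic–geometric mean inequality gives $\|f(x)\|_{\rm HS}^2\ge p|\det x|^{2q/p}$. We have $\mathrm E\log|x_k|^2=-\gamma$, where $\gamma<\log2$ is Euler's constant. Jensen's inequality then gives $\|f\|_2^2\ge p\,2^{-q}$. Therefore

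$$\mathrm E_a\frac{|\langle h,f\rangle|^2}{\|h\|_2^2\,\|f\|_2^2}\le\frac{\chi}{p^2}. \tag{19}$$

For part 1, we may replace the space by its square-integrable part. Success requires the projection of $f$ onto it to carry at least half of $\|f\|_2^2$. Sum (19) over an orthonormal basis and apply Markov's inequality.

For part 2, answer zero whenever this is allowed, and fix the randomness of the algorithm. The all-zero answers determine $n_0$ queries and one output, none of which depends on $f$. Success requires one of these $n_0+1$ functions to have normalized correlation at least $\tau$ with $f$. The bound follows from (19), Markov's inequality and a union bound. □

### Proof of Proposition 5.2

Ben-Or & Cleve (1992) show that $I+\Psi e_1e_3^*$ is a product of at most $4^h$ matrices $I\pm\sigma e_ie_j^*$, where $i\ne j$ lie in $\{1,2,3\}$ and $\sigma$ labels a leaf. It suffices to write $\det x$ times each such matrix as a product of degree $p$.

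Let $S$ be the cyclic shift, and put

$$Z(x)=\prod_{l=1}^{p-1}S^lxS^{-l}=(\det x)\,x^{-1}.$$

For a constant leaf, use $(I\pm e_ie_j^*)\,xZ(x)$. For the leaf $x_k/x_p$, choose a permutation matrix $\Pi$ with $\Pi e_k=e_i$ and $\Pi e_p=e_j$, and use

$$\Pi\,x\,(I\pm e_ke_p^*)\,Z(x)\,\Pi^*=(\det x)\Big(I\pm\frac{x_k}{x_p}e_ie_j^*\Big).$$

After concatenation, each parameter is a product of permutation matrices and at most one matrix $I\pm e_ie_j^*$ with $i\ne j$. So each parameter and its inverse have norm at most $2$. □
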